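# On a Short Convergence Proof for a Two Timescale Stochastic Approximation Algorithm in Observer Trajectory Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Kantas, Vo, Doucet and Evans [10] analysed a two timescale stochastic approximation algorithm that plans the trajectory of an observer from bearings-only measurements in Gaussian noise. Their proof imports a general tracking theorem and checks its hypotheses through a series of separate derivative estimates. We give a short, self-contained proof of their main result under the same step-size, inverse-moment and non-degeneracy conditions. A last-exit argument on each sample path replaces the tracking theorem, and a single bound on polynomials in the scores and particle weights replaces the derivative estimates. The fast iterates are almost surely bounded and track their moving target. When the map from inputs to observer positions has bounded second derivatives, the gradient of the criterion converges to zero almost surely, where [10] gave a zero limit inferior.

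## 1 The Algorithm and its Convergence

The main result of [10] is its Proposition 14, on the stochastic approximation (SA) algorithm for observer trajectory planning (OTP) proposed in [11]; see also [6, Ch. 4]. This section treats the algorithm in its general form, and Section 2 adds a map from inputs to actions. Section 3 describes the OTP problem and states the main result as Proposition 6. Section 4 completes its proof.

**Notation 1** *We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $z^+=\max(z,0)$. For $F:R^d\to R^d$, $\nabla F$ is the matrix with columns $\nabla F_1,\dots,\nabla F_d$. Expectation under $P_\theta$ is $E_\theta$. Conditional expectation given $\mathcal F_k=\sigma\{\theta_0,b_0,\omega_1,\dots,\omega_k\}$ is $E_k$. The letter $C$ denotes a finite deterministic constant whose value may change from line to line.*

The iterates $\theta_k,b_k\in R^d$ are generated by

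$$\theta_{k+1}=\theta_k+\alpha_{k+1}H_{k+1},\qquad H_{k+1}=-\Gamma(b_k)\big(h_{1,\theta_k}+h_{2,\theta_k}-S_{\theta_k}b_k\big)(\omega_{k+1}),\tag{1}$$

$$b_{k+1}=b_k-\beta_{k+1}\big(S^2_{\theta_k}b_k-S_{\theta_k}h_{1,\theta_k}\big)(\omega_{k+1}),\tag{2}$$

where $\omega_{k+1}$ has conditional law $P_{\theta_k}$ given $\mathcal F_k$, and $\Gamma(b)=C_0/(1+|b|)$ with $C_0>0$. The vector $h_{1,\theta}+h_{2,\theta}$ has mean $\nabla J(\theta)$ under $P_\theta$, where $J$ is the criterion to be minimised. The matrix $S_\theta$ is diagonal and has mean zero. Put

$$\overline{S^2}(\theta)=E_\theta(S_\theta^2),\qquad \overline{S\times h_1}(\theta)=E_\theta(S_\theta h_{1,\theta}),\qquad \bar b(\theta)=\overline{S^2}(\theta)^{-1}\,\overline{S\times h_1}(\theta).$$

In [10], the convergence of $b_k-\bar b(\theta_k)$ is quoted from Konda and Tsitsiklis [7, Theorem 7]. That theorem allows Markov noise and non-diagonal matrices, neither of which occurs here. The recent two timescale theorems of Vidyasagar [12] and Mahadevan et al. [8] require a globally stable equilibrium for the slow dynamics, which the OTP hypotheses do not supply.

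The only limit theorem for stochastic processes that we use is the almost sure convergence of $L^2$-bounded martingales [5], in the following form.

**(M)** *If $\eta_k$ is adapted, $\sup_kE|\eta_k|^2<\infty$, and the constants $c_k$ satisfy $\sum_kc_k^2<\infty$, then $\sum_kc_k(\eta_k-E_{k-1}\eta_k)$ converges almost surely.*

### 1.1 The fast timescale

The following assumptions are implied by Assumptions 1–4 of [10].

**Assumption 1** The deterministic step-sizes $\alpha_k\ge0$ and $\beta_k>0$ satisfy, for some $p>0$,

$$\sum_k\alpha_k=\sum_k\beta_k=\infty,\qquad \sum_k(\alpha_k^2+\beta_k^2)<\infty,\qquad \sum_k(\alpha_k/\beta_k)^p<\infty .$$

**Assumption 2** On a set $\Theta$ containing every $\theta_k$, the functions $\overline{S^2}$ and $\overline{S\times h_1}$ are bounded and Lipschitz, and the diagonal entries of $\overline{S^2}$ are at least some $c>0$.

**Assumption 3** With $p$ as in Assumption 1,

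$$\sup_kE\Big(|S^2_{\theta_k}(\omega_{k+1})|^2+|(S_{\theta_k}h_{1,\theta_k})(\omega_{k+1})|^2+|H_{k+1}|^2+|H_{k+1}|^p\Big)<\infty .$$

The next lemma contains [10, Lemma 2]. Its proof reduces the recursion to a scalar inequality perturbed by a convergent series, a device that goes back to Derman and Sacks [2]. SA with a moving root was studied by Dupač [3].

**Lemma 2** *Let $\theta_k$ and $H_k$ be any adapted sequences with $|\theta_{k+1}-\theta_k|\le C\alpha_{k+1}|H_{k+1}|$, and let $b_k$ follow (2). Under Assumptions 1–3, almost surely, $b_k-\bar b(\theta_k)\to0$ and $\sup_k|b_k|<\infty$.*

**Proof.** Because $S_\theta$ is diagonal, the coordinates of (2) can be treated one at a time. Fix a coordinate and drop its index. Let $\xi_{k+1}\ge0$, $\zeta_{k+1}$ and $t_k$ be the corresponding entries of $S^2_{\theta_k}(\omega_{k+1})$, $(S_{\theta_k}h_{1,\theta_k})(\omega_{k+1})$ and $\bar b(\theta_k)$. Then

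$$b_{k+1}=b_k+\beta_{k+1}(\zeta_{k+1}-\xi_{k+1}b_k),\qquad E_k\xi_{k+1}\ge c,\qquad E_k\zeta_{k+1}=t_kE_k\xi_{k+1}.$$

By Assumption 2, $\bar b$ is bounded and Lipschitz on $\Theta$, so $|t_k|\le C$ and $|t_{k+1}-t_k|\le C\alpha_{k+1}|H_{k+1}|$. The series $\sum_k(\beta_k\xi_k)^2$ and $\sum_k(\alpha_k|H_k|/\beta_k)^p$ have finite expectation. Their terms therefore tend to zero almost surely, which gives

$$\beta_k\xi_k\to0,\qquad t_{k+1}-t_k=o(\beta_{k+1}).\tag{3}$$

Fix $\epsilon>0$, and set $z_k=b_k-t_k-\epsilon$ and $\eta_{k+1}=\zeta_{k+1}-\xi_{k+1}(t_k+\epsilon)$. The recursion becomes

$$z_{k+1}=(1-\beta_{k+1}\xi_{k+1})z_k+\beta_{k+1}\eta_{k+1}-(t_{k+1}-t_k).\tag{4}$$

The sequence $\eta_k$ is bounded in $L^2$, and $E_k\eta_{k+1}\le-c\epsilon$. By (M), $M_k=\sum_{j=1}^k\beta_j(\eta_j-E_{j-1}\eta_j)$ converges almost surely. By (3), the factor multiplying $z_k$ in (4) eventually lies in $[0,1]$. Hence, on almost every path, there is an $n$ such that for all $j,k\ge n$,

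$$z_{k+1}\le z_k^++M_{k+1}-M_k-\tfrac12c\epsilon\beta_{k+1},\qquad |M_k-M_j|\le\epsilon.\tag{5}$$

If $z_k>0$ for all $k\ge n$, summing (5) gives $z_k\to-\infty$, a contradiction. So $z_m\le0$ for some $m\ge n$. For any $k>m$, let $j$ be the last index in $[m,k)$ with $z_j\le0$. Then $z_j^+=0$ and $z_i^+=z_i$ for $j<i<k$, so summing (5) from $j$ to $k-1$ gives

$$z_k\le M_k-M_j\le\epsilon.$$

Thus $b_k-t_k\le2\epsilon$ for all large $k$. Changing the signs of $b_k$, $\zeta_k$ and $t_k$ gives the matching lower bound. Letting $\epsilon\downarrow0$ along a sequence proves that $b_k-t_k\to0$. Since $t_k$ is bounded, so is $b_k$. ∎

**Remark 3** *The random coefficient $\xi_{k+1}$ is kept inside the contraction in (4). Replacing it by its mean would create a noise term proportional to $b_k$, which would then need a bound of its own. The noise $\eta_{k+1}$ does not involve $b_k$, so no preliminary stability argument is needed.*

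### 1.2 The slow timescale

The next lemma contains [10, Lemma 7]. Its first step is the usual descent argument of [1]. Its second step, from the limit inferior to the limit, is also a known argument [1, 9] and is not needed to recover the statements of [10].

**Lemma 4** *Let $f:R^d\to R$ be bounded below, with a bounded Lipschitz gradient. Let $\theta_{k+1}=\theta_k+\alpha_{k+1}H_{k+1}$ be adapted, with $\alpha_k$ as in Assumption 1. Suppose that*

$$\sup_kE|H_k|^2<\infty,\qquad E_kH_{k+1}=-\Gamma(b_k)\nabla f(\theta_k),\qquad \sup_k|b_k|<\infty\ \text{ a.s.}$$

*Then $\nabla f(\theta_k)\to0$ almost surely.*

**Proof.** Write $G_k=\nabla f(\theta_k)$, $\gamma_k=\alpha_{k+1}\Gamma(b_k)$ and $W_{k+1}=H_{k+1}-E_kH_{k+1}$. Since $\nabla f$ is Lipschitz,

$$f(\theta_{k+1})\le f(\theta_k)-\gamma_k|G_k|^2+\alpha_{k+1}G_k^TW_{k+1}+C\alpha_{k+1}^2|H_{k+1}|^2 .$$

The series of third terms converges almost surely by (M), and the series of fourth terms has finite expectation. As $f$ is bounded below, $\sum_k\gamma_k|G_k|^2<\infty$ almost surely. The boundedness of $b_k$ gives $\sum_k\gamma_k=\infty$, so $\liminf_k|G_k|=0$.

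Now fix $\epsilon>0$. Given $k$, let $n\ge k$ be the first index with $|G_n|\le\epsilon$. For $k\le j<n$ we have $|G_j|\le|G_j|^2/\epsilon$, and therefore

$$|G_k|\le\epsilon+C|\theta_n-\theta_k|\le\epsilon+\frac C\epsilon\sum_{j\ge k}\gamma_j|G_j|^2+C\sup_{m\ge k}\Big|\sum_{j=k}^m\alpha_{j+1}W_{j+1}\Big|.$$

The last two terms tend to zero as $k\to\infty$, the second of them by (M). Since $\epsilon$ is arbitrary, $G_k\to0$. ∎

## 2 The Algorithm with an Input Map

In OTP the actions are controlled indirectly, through a map $F:R^d\to R^d$. We assume that $F$ has bounded partial derivatives, so that it is Lipschitz. With $\tilde\theta_k=F(\theta_k)$, the algorithm for minimising $J\circ F$ is

$$\theta_{k+1}=\theta_k+\alpha_{k+1}H_{k+1},\qquad H_{k+1}=-\Gamma(b_k)\nabla F(\theta_k)\big(h_{1,\tilde\theta_k}+h_{2,\tilde\theta_k}-S_{\tilde\theta_k}b_k\big)(\omega_{k+1}),\tag{6}$$

$$b_{k+1}=b_k-\beta_{k+1}\big(S^2_{\tilde\theta_k}b_k-S_{\tilde\theta_k}h_{1,\tilde\theta_k}\big)(\omega_{k+1}),\tag{7}$$

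where $\omega_{k+1}$ has conditional law $P_{\tilde\theta_k}$ given $\mathcal F_k$. The following corollary contains Corollaries 9 and 10 of [10].

**Corollary 5** *Consider (6)–(7) under Assumption 1.*

*(a) Suppose that Assumptions 2 and 3 hold for $\tilde\theta_k$, with $\Theta=\mathrm{range}(F)$ and $H_k$ as in (6). Then, almost surely, $\sup_k|b_k|<\infty$ and $b_k-\bar b(\tilde\theta_k)\to0$.*

*(b) Suppose that $\sup_kE|H_k|^2<\infty$ and that $\sup_k|b_k|<\infty$ almost surely. Suppose also that $J\circ F$ is bounded below, with a bounded Lipschitz gradient given by*

$$\nabla(J\circ F)(\theta)=\nabla F(\theta)\,E_{F(\theta)}\big(h_{1,F(\theta)}+h_{2,F(\theta)}\big).\tag{8}$$

*Then $\nabla(J\circ F)(\theta_k)\to0$ almost surely.*

**Proof.** For (a), we have $|\tilde\theta_{k+1}-\tilde\theta_k|\le C\alpha_{k+1}|H_{k+1}|$, so Lemma 2 applies to $\tilde\theta_k$. For (b), $S$ has mean zero, so $E_kH_{k+1}=-\Gamma(b_k)\nabla(J\circ F)(\theta_k)$ and Lemma 4 applies to $f=J\circ F$. ∎

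## 3 The Trajectory Planning Problem

We recall the setting of [10, Section 3]. A target follows a random trajectory $X=X_{0:N}$ whose law does not depend on the observer. Its planar position at time $i$ is $(X_i(1),X_i(3))$. The observer visits the points $A_i=(A_i(1),A_i(2))$, $1\le i\le N$. These are determined by an input $\theta\in R^{2N}$ through $A=A_{1:N}=F(\theta)$. The observations $Y=Y_{1:N}$ are conditionally independent given $X$, with densities $q(\cdot|X_i,A_i)$. We write $P_A$ for the law of $\omega=(X,Y)$.

The posterior is approximated using particle trajectories $X^{(1)},\dots,X^{(L)}$ which, as in [10], are held fixed throughout. Their weights are

$$w_l=\frac{\prod_iq(Y_i|X_i^{(l)},A_i)}{\sum_{m=1}^L\prod_iq(Y_i|X_i^{(m)},A_i)},\qquad 1\le l\le L.$$

For a real-valued test function $\psi$, the criterion is the expected posterior variance

$$J(A)=E_A(v),\qquad v=\sum_{l=1}^Lw_l\,\psi(X^{(l)})^2-\Big(\sum_{l=1}^Lw_l\,\psi(X^{(l)})\Big)^2\ge0 .$$

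Set $X^{(0)}=X$, and let $\nabla_A$ denote differentiation with $(X,Y)$ held fixed. The scores and the functions used by the algorithm are

$$s_l=\nabla_A\log\prod_iq(Y_i|X_i^{(l)},A_i)\quad(0\le l\le L),\qquad S=\mathrm{diag}(s_0),\qquad h_1=v\,s_0,\qquad h_2=\nabla_Av .$$

The quotient rule gives

$$\nabla_Aw_l=w_l\Big(s_l-\sum_{m=1}^Lw_ms_m\Big).\tag{9}$$

Substituting (9) into $\nabla_Av$ gives the four-term expression for $h_2$ in [10]. Thus (6)–(7) is the algorithm (36)–(39) of [10].

### 3.1 Bearings-only observations

The observations are

$$Y_i=g_i(X,A)+V_i,\qquad g_i(x,A)=\arctan\frac{x_i(1)-A_i(1)}{x_i(3)-A_i(2)},$$

where the $V_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $X$. Write $\delta_1$ and $\delta_2\neq0$ for the numerator and denominator of this fraction, and $r^2=\delta_1^2+\delta_2^2$. Then

$$\frac{\partial g_i}{\partial A_i(1)}=-\frac{\delta_2}{r^2},\qquad \frac{\partial g_i}{\partial A_i(2)}=\frac{\delta_1}{r^2}.$$

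The second partial derivatives in $A_i$ are $\pm2\delta_1\delta_2/r^4$ and $(\delta_1^2-\delta_2^2)/r^4$. Since $r\ge|\delta_2|$, all first and second partial derivatives satisfy

$$|g_i|\le\pi/2,\qquad|\partial g_i|\le|\delta_2|^{-1},\qquad|\partial^2g_i|\le|\delta_2|^{-2}.\tag{10}$$

**Proposition 6** *Consider (6)–(7) for the bearings-only model, under Assumption 1. Let $F$ be bounded with bounded partial derivatives. Suppose that, for $1\le i\le N$,*

$$\sup_{A\in\mathrm{range}(F)}E\,|X_i(3)-A_i(2)|^{-\nu}<\infty\qquad\text{for all }\nu>0,\tag{11}$$

$$\sup_{A\in\mathrm{range}(F)}\ \max_{1\le l\le L}|X_i^{(l)}(3)-A_i(2)|^{-1}<\infty,\tag{12}$$

$$\inf_{A\in\mathrm{range}(F)}E\bigg[\Big(\frac{\partial g_i(X,A)}{\partial A_i(j)}\Big)^2\bigg]>0,\qquad j=1,2.\tag{13}$$

*Then, almost surely,*

$$\sup_k|b_k|<\infty\qquad\text{and}\qquad b_k-\overline{S^2}(\tilde\theta_k)^{-1}\,\overline{S\times h_1}(\tilde\theta_k)\to0 .$$

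*If $F$ also has bounded second order derivatives, then $\nabla(J\circ F)(\theta_k)\to0$ almost surely.*

Conditions (11) and (12) are (42) and (43) of [10]. By the formulas for $\partial g_i$, condition (13) is (44)–(45) of [10] without the constant factor $\sigma^{-2}$. Proposition 6 is therefore [10, Proposition 14], with a limit in place of the limit inferior.

## 4 Proof of Proposition 6

Every function whose expectation enters the hypotheses of Corollary 5 is a polynomial in the weights and scores. We bound all such polynomials at once and then read off the hypotheses.

### 4.1 One bound for all polynomials

The range of $F$ need not be convex, so we work on a box containing it. Since $F$ is bounded and continuous, the range of each of its coordinates is a bounded interval. Let $B$ be the product of the closures of these $2N$ intervals.

**Lemma 7** *Under (11) and (12), the random variable*

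$$R=1+\max_{0\le l\le L}\ \max_{1\le i\le N}\ \sup_{A\in B}\ |X_i^{(l)}(3)-A_i(2)|^{-1}$$

*has finite moments of all orders.*

**Proof.** The terms with $l\ge1$ are bounded by (12). For $l=0$, fix $i$, put $Z=X_i(3)$, and let $I$ be the side of $B$ in which $A_i(2)$ varies. By (11) and Fatou's lemma, $\sup_{t\in I}E|Z-t|^{-\nu}<\infty$ for all $\nu>0$.

Markov's inequality with $\nu=2$ gives $P(|Z-t|\le\delta)\le C\delta^2$ for all $t\in I$. Cover $I$ by $O(1/\delta)$ such intervals and let $\delta\downarrow0$ to get $P(Z\in I)=0$. When $Z\notin I$, the supremum of $|Z-t|^{-1}$ over $I$ is attained at one of the two endpoints. At each endpoint, $|Z-t|^{-1}$ has all moments. ∎

Call $\Phi$ a *polynomial* if it is a polynomial, with constant coefficients, in $w_1,\dots,w_L$ and the components of $s_0,\dots,s_L$. The next proof removes the dependence of $P_A$ on $A$ by a change to a reference measure, as is standard in filtering [4].

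**Lemma 8** *Under (11) and (12), the map $A\mapsto E_A(\Phi)$ is bounded and Lipschitz on $B$ for every polynomial $\Phi$. If $F$ is also continuously differentiable, then (8) holds.*

**Proof.** Let $Q$ be the law under which $X$ has its given distribution and $Y\sim\mathcal N(0,\sigma^2I_N)$ is independent of $X$. For $0\le l\le L$, define

$$\lambda_l=\sigma^{-2}\sum_{i=1}^N\Big(Y_i\,g_i(X^{(l)},A)-\tfrac12g_i(X^{(l)},A)^2\Big).$$

The form of the Gaussian density gives

$$E_A(\Phi)=E_Q(e^{\lambda_0}\Phi),\qquad w_l=\frac{e^{\lambda_l}}{\sum_{m=1}^Le^{\lambda_m}},\qquad s_l=\nabla_A\lambda_l .$$

On the almost sure event $R<\infty$, each $\lambda_l$ is smooth in $A$ on a neighbourhood of $B$. By (10), throughout $B$,

$$|\lambda_l|\le C(1+|Y|),\qquad |s_l|+|\nabla_As_l|\le CR^2(1+|Y|).$$

Now use $\nabla_Ae^{\lambda_0}=e^{\lambda_0}s_0$, the bounds $0\le w_l\le1$, and (9). They show that $e^{\lambda_0}$, the $w_l$, the $s_l$ and all their first partial derivatives are bounded on $B$ by

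$$K=CR^2e^{C|Y|},\qquad C\ge1.$$

By Lemma 7, and because $Y$ is Gaussian and independent of $R$, the variable $K$ has all moments under $Q$. The product rule gives an integer $n$, depending on $\Phi$, such that

$$\sup_{A\in B}\Big(|e^{\lambda_0}\Phi|+|\nabla_A(e^{\lambda_0}\Phi)|\Big)\le CK^n .$$

Since $B$ is convex, $e^{\lambda_0}\Phi$ is Lipschitz on $B$ with the integrable constant $CK^n$. Taking $E_Q$ proves the first claim.

For the second claim take $\Phi=v$ and $A=F(\theta)$. The difference quotients in $\theta$ are dominated by $CK^n$, so we may differentiate under $E_Q$. The identity $\nabla_A(e^{\lambda_0}v)=e^{\lambda_0}(h_1+h_2)$ then gives (8). ∎

### 4.2 Verifying the hypotheses for the fast timescale

By their definitions and (9), the entries of $S$, $h_1$ and $h_2$ are polynomials. So are their products and integer powers.

**Assumption 2.** Lemma 8 shows that $\overline{S^2}$ and $\overline{S\times h_1}$ are bounded and Lipschitz on $B\supset\mathrm{range}(F)$. Under $P_A$, the component of $s_0$ corresponding to $A_i(j)$ is

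$$\sigma^{-2}\,V_i\,\frac{\partial g_i(X,A)}{\partial A_i(j)},$$

with $V_i$ independent of $X$. It has mean zero, as required of $S$. Its second moment is $\sigma^{-2}E[(\partial g_i/\partial A_i(j))^2]$, which is bounded away from zero on $\mathrm{range}(F)$ by (13).

**Assumption 3.** Applied to even powers, Lemma 8 bounds every moment of $|S|$, $|h_1|$ and $|h_2|$ under $P_A$, uniformly in $A\in B$. Since $\nabla F$, $\Gamma(b)$ and $\Gamma(b)|b|$ are bounded,

$$|H_{k+1}|\le C\big(|h_{1,\tilde\theta_k}|+|h_{2,\tilde\theta_k}|+|S_{\tilde\theta_k}|\big)(\omega_{k+1}).$$

Conditioning on $\mathcal F_k$ gives Assumption 3.

Corollary 5(a) now proves the first assertion of Proposition 6.

### 4.3 Verifying the hypotheses for the slow timescale

Suppose that $F$ has bounded second order derivatives, so that $\nabla F$ is bounded and Lipschitz. By Lemma 8, identity (8) holds and expresses $\nabla(J\circ F)$ as a product of two bounded Lipschitz functions. This gradient is therefore bounded and Lipschitz. Also $J\circ F\ge0$, and the required bounds on $H_k$ and $b_k$ were obtained in Section 4.2. Corollary 5(b) proves the second assertion. ∎

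**Remark 9** *In Proposition 6, the condition $\sum_k(\alpha_k/\beta_k)^p<\infty$ can be weakened to $\alpha_k/\beta_k\to0$. It was used only for the second relation in (3). Section 4.2 gives $E_k|H_{k+1}|\le C$, so under the weaker condition*

$$|t_{k+1}-t_k|\le C\alpha_{k+1}\big(|H_{k+1}|-E_k|H_{k+1}|\big)+o(\beta_{k+1}).$$

*By (M), the first term on the right is the increment of an almost surely convergent martingale. Adding that martingale to $M_k$ restores (5), and the rest of the proof is unchanged.*
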